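# A Short Proof of the Capacity Theorems for the Finite-State Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permuter, Weissman and Chen gave a directed-information inner bound for every finite-alphabet Finite-State Multiple Access Channel (FS-MAC) whose feedback is a time-invariant function of the output. They obtained a multi-letter capacity region in two cases: when the state is a stationary ergodic Markov chain that the inputs do not affect, and when the channel is indecomposable and has no feedback. We give short, self-contained proofs of these results and of the accompanying outer bounds, with the same constants. Our decoder acts as though the state were redrawn uniformly at the start of every block. This costs at most $\log|\mathcal S|$ bits per block, where $\mathcal S$ is the state set, which is exactly what the inner bound allows. No sup-additivity or sub-additivity, of error exponents or of regions, is needed.

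## I. Introduction

The study of the Multiple Access Channel (MAC) began with the memoryless case, solved by Ahlswede [1]. Kramer [2] treated the memoryless MAC with feedback, using code-trees and Massey's directed information [3]. For a single user, Gallager [4, Secs. 4.6, 5.9] proved the coding theorem for finite-state channels by the method of error exponents. Permuter, Weissman and Goldsmith [5] carried his proof over to channels with feedback.

In [6], Permuter, Weissman and Chen established inner and outer bounds for the FS-MAC and identified two families on which the bounds meet. The full account is [7]. Their achievability proof concatenates code-trees, following an idea of Lapidoth and Telatar [8]. It bounds the error of maximum-likelihood decoding by Gallager's exponents for the whole transmission, and then relates these to the exponents of one block by sup-additivity. Further sup-additivity and sub-additivity lemmas, now for regions, provide the limits.

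In [9], Kim gave a typicality proof for single-user channels with finite input memory and stationary ergodic noise, based on an ergodic decomposition. He also sketched a shorter route to the single-user finite-state bound. That sketch removes the feedback by Shannon strategies and then appeals to Gallager's method.

In this work, we prove Theorems 1–5 of [6], under the same numbering. We keep the code of [6] and change the decoder, which now averages over the state separately in each block. Its score is then a product over blocks by construction, and the memory of the channel is handled by a two-line estimate for one block (Lemma 2). The regions converge because they are squeezed against an operational capacity region. Beyond elementary probability and entropy inequalities, including Fano's, we use only the Cesàro convergence of finite irreducible Markov chains.

The ingredients have earlier sources. Averaging over a finite class of channels, and using one product score against a changing state, go back to Blackwell, Breiman and Thomasian [10], [11]. Bounding a competitor's score by Markov's inequality is standard in mismatched decoding [12]. The random delay in the proof of Theorem 3 is a variant of the phase shifts in [4, Sec. 9.8] and [9]. Our contribution is to combine them so that the additivity arguments become unnecessary.

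Section II sets up the model, and Section III collects notation. Section IV proves the bounds and the capacity theorem with feedback. Section V treats channels without feedback, and Section VI concludes.

## II. Channel Model

All alphabets are finite and logarithms are to base 2. Given the past and the current inputs, the channel draws its output and next state from
$$P(y_i,s_i\mid x_{1i},x_{2i},s_{i-1}).$$
The initial state $S_0\in\mathcal S$ has law $\pi$, is independent of the messages, and is not revealed to any terminal. Throughout,
$$c=\log|\mathcal S|.$$

Sender $l\in\{1,2\}$ has a uniform message $m_l\in\{1,\dots,M_l\}$, and the two messages are independent. The input $x_{li}$ is a function of $m_l$ and of the feedback $z_l^{i-1}$, where $z_{li}=f_l(y_i)$. Constant $f_1,f_2$ means no feedback. After $N$ channel uses, the receiver estimates both messages from $y^N$.

A pair $R=(R_1,R_2)\ge0$ is *achievable* if there are codes of lengths $N=1,2,\dots$ with $M_l\ge2^{NR_l}$ whose average error probability tends to zero. The closure of the set of achievable pairs is the capacity region $\mathcal C$.

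We define $\mathcal C_*\subseteq\mathcal C$ in the same way, but require the same codes to have vanishing error from every initial state. The region $\mathcal C_*$ is convex: if two such codes are used in succession, the second works from whatever state the first leaves behind.

## III. Preliminaries

The letter $J$ always denotes a nonempty subset of $\{1,2\}$. We write $R_J=\sum_{l\in J}R_l$ and $X_J=(X_l)_{l\in J}$, and likewise for other variables. A variable indexed by the empty set is null.

### A. Code-trees and directed information

A *code-tree* of depth $n$ for sender $l$ is a list $a_l$ of maps $a_{li}:\mathcal Z_l^{i-1}\to\mathcal X_l$, $1\le i\le n$. Following the tree means sending $x_{li}=a_{li}(z_l^{i-1})$. An encoder is thus an assignment of trees to messages. Let $P_s(y^n|a_1,a_2)$ be the output law when the senders follow $a_1,a_2$ from state $s$.

An *input distribution* of depth $n$ is a law $Q=Q(w)Q(a_1|w)Q(a_2|w)$, with $W$ finite-valued. In [6], each sender is described instead by a causally conditioned law
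$$Q(x^n\|z^{n-1},w)=\prod_{i=1}^nQ(x_i|x^{i-1},z^{i-1},w).$$
The two descriptions produce the same laws of $(W,X_1^n,X_2^n,Y^n)$. Indeed, given $w$, the probability that a random tree begins with $x^i$ along $z^{n-1}$ depends on the feedback only through $z^{i-1}$, which gives such a factorization. Conversely, given the factors, one draws the labels of a tree from the root down.

The directed informations that appear in the bounds are
$$I(X_J^n\to Y^n\|X_{J^c}^n,W)=\sum_{i=1}^n I(X_J^i;Y_i|Y^{i-1},X_{J^c}^i,W).$$
Denote this quantity by $I_J(\nu)$ when $S_0\sim\nu$ is independent of $(W,A_1,A_2)$, and by $I_J(s)$ when $S_0=s$. The following identity is well known; see [2] and [9, Lemma 10].

**Lemma 1.** $I_J(\nu)=I(A_J;Y^n|A_{J^c},W)$.

*Proof.* Let $B\subseteq\{1,2\}$. Since the trees are independent given $W$, the probability $P(y^i|a_B,w)$ depends on $a_B$ only through the letters $x_B^i$ that these trees send along $y^{i-1}$. The same is then true of $P(y_i|y^{i-1},a_B,w)$. Hence
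$$H(Y_i|Y^{i-1},A_B,W)=H(Y_i|Y^{i-1},X_B^i,W).$$
Sum over $i$, and subtract the case $B=\{1,2\}$ from the case $B=J^c$. ∎

In particular, $\sum_s\nu(s)I_J(s)=I(A_J;Y^n,S_0|A_{J^c},W)$, so
$$I_J(\nu)\le\sum_s\nu(s)I_J(s)\le I_J(\nu)+c.\tag{1}$$

### B. Convergence of 2D regions

Distances are in the maximum norm. For regions $\mathcal A_n$, the set $\liminf\mathcal A_n$ consists of the points whose distance to $\mathcal A_n$ tends to zero. For $\limsup\mathcal A_n$, this is required only along a subsequence. Both sets are closed, and when they agree we write $\lim\mathcal A_n$.

For a triple $(b_J)$ of real numbers, let
$$\Pi(b_J)=\{R\ge0:\ R_J\le\max(b_J,0)\text{ for all }J\}.$$
As in [6], a negative bound is read as zero. For $R\ge0$ and $\delta\ge0$,
$$R_J\le b_J+\delta\ \text{ for all }J\quad\Longrightarrow\quad\operatorname{dist}(R,\Pi(b_J))\le\delta.\tag{2}$$
To see this, put $R'_l=\max(R_l-\delta,0)$. Each $R'_J$ is either zero or at most $R_J-\delta$.

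## IV. FS-MAC with Time-Invariant Feedback

### A. Inner bound

Define
$$\underline{\mathcal R}_n=\bigcup_Q\ \Pi\!\left(\frac{\min_sI_J(s)-c}{n}\right),$$
where $Q$ ranges over the input distributions of depth $n$.

**Theorem 1** (*Inner bound*). For every FS-MAC with time-invariant feedback and every $n\ge1$, the convex hull of $\underline{\mathcal R}_n$ lies in $\mathcal C_*$, and hence in $\mathcal C$.

This covers both forms of the bound in [6], the one with $W$ and the one with a convex hull.

Fix $Q$, and let $U=|\mathcal S|^{-1}\sum_sP_s$ be the law of one block started from a uniform state. Put
$$U(y^n|a_{J^c},w)=\sum_{a_J}Q(a_J|w)\,U(y^n|a_1,a_2),\qquad L_J=\frac{U(Y^n|A_1,A_2)}{U(Y^n|A_{J^c},W)}.$$
Write $\mathsf E_s$ and $H_s$ for expectation and entropy in one block started from $s$. In such a block, $L_J$ is almost surely positive and finite.

**Lemma 2.** For every state $s$, $\ \mathsf E_s\log L_J\ge I_J(s)-c$.

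*Proof.* The bound $U\ge P_s/|\mathcal S|$ and the nonnegativity of divergence give, respectively,
$$\begin{aligned}
\mathsf E_s\log U(Y^n|A_1,A_2)&\ge-H_s(Y^n|A_1,A_2,W)-c,\\
-\mathsf E_s\log U(Y^n|A_{J^c},W)&\ge H_s(Y^n|A_{J^c},W).
\end{aligned}$$
Add these and apply Lemma 1. ∎

*Proof of Theorem 1.* Since $\mathcal C_*$ is closed and convex, it suffices to treat points of $\underline{\mathcal R}_n$ scaled by a factor less than one. So fix $Q$ and $R$ with
$$nR_J<\min_sI_J(s)-c\quad\text{whenever }R_J>0.\tag{3}$$

*Encoding.* Let $M_l=\lceil2^{NR_l}\rceil$. Use $K=\lfloor N/n\rfloor$ blocks of length $n$, and ignore any remaining channel uses. Draw $W_1,\dots,W_K$ independently from $Q(w)$. Given these, draw a tree $A_{lk}(m_l)\sim Q(a_l|W_k)$ independently for each sender, block and message. In block $k$, sender $l$ follows $A_{lk}(m_l)$, using only the feedback from that block.

*Decoding.* Let $\mathbf Y_k$ be the output of block $k$. The receiver chooses a pair $(m_1,m_2)$ maximizing the score
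$$\prod_{k=1}^KU\big(\mathbf Y_k\,|\,A_{1k}(m_1),A_{2k}(m_2)\big).$$

*Error analysis.* Fix the initial state. Counting ties as errors, we may assume by symmetry that $(1,1)$ is sent. A *$J$-competitor* is a message pair that differs from $(1,1)$ exactly in the coordinates $J$. Let $E_J$ be the event that some $J$-competitor scores at least as high as $(1,1)$. There are $\prod_{l\in J}(M_l-1)\le2^{NR_J}$ such competitors. There are none if $R_J=0$, so assume $R_J>0$.

Condition on the $W_k$, the transmitted trees and the outputs. The unused trees never acted on the channel, so they are still independent with laws $Q(a_l|W_k)$. A $J$-competitor therefore has expected score $\prod_kU(\mathbf Y_k|A_{J^c,k}(1),W_k)$. By Markov's inequality, it reaches the score of $(1,1)$ with probability at most $\prod_kL_{J,k}^{-1}$, where $L_{J,k}$ is $L_J$ evaluated on the transmitted block $k$. The union bound and $\min(1,t)\le t^\rho$ give, for $0<\rho\le1$,
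$$\Pr(E_J)\le\mathsf E\min\Big(1,\ 2^{NR_J}\prod_{k=1}^KL_{J,k}^{-1}\Big)\le2^{nR_J}\,\mathsf E\prod_{k=1}^K\Big(\frac{2^{nR_J}}{L_{J,k}}\Big)^{\rho}.$$

The triple $(W_k,A_{1k}(1),A_{2k}(1))$ is independent of everything that occurred in earlier blocks. Given those blocks and their states, block $k$ is therefore a fresh block started from the state just reached. Removing the factors one at a time, last first, we obtain
$$\Pr(E_J)\le2^{nR_J}\Big(\max_s\varphi_s(\rho)\Big)^K,\qquad\varphi_s(\rho)=\mathsf E_s\Big[\Big(\frac{2^{nR_J}}{L_J}\Big)^{\rho}\Big].$$
Each $\varphi_s$ is a finite sum of exponentials with $\varphi_s(0)=1$. By Lemma 2 and (3),
$$\varphi_s'(0)=(nR_J-\mathsf E_s\log L_J)\ln2<0.$$
As $\mathcal S$ is finite, $\max_s\varphi_s(\rho)<1$ for some small $\rho>0$. Thus $\Pr(E_J)\to0$ exponentially in $N$.

Finally, sum over $J$ and over all initial states. Some codebook does at least as well as the average of this sum, so its error vanishes from every initial state. ∎

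### B. Outer bound

Define
$$\mathcal R_n=\bigcup_{Q(a_1)Q(a_2)}\Pi\big(I_J(\pi)/n\big),$$
where the input distributions have depth $n$ and constant $W$. The converse is the usual one.

**Theorem 2** (*Outer bound*). If $R$ is achievable on an FS-MAC with time-invariant feedback, then for each $n$ there is an input distribution $Q(a_1)Q(a_2)$ of depth $n$ with
$$R_J\le I_J(\pi)/n+\epsilon_n\quad\text{for all }J,$$
where $\epsilon_n\to0$. Consequently, $\mathcal C\subseteq\liminf\mathcal R_n$.

*Proof.* Take the code of length $n$, with error probability $P_e$. Its encoders turn the messages into independent trees, and the output depends on the messages only through these trees. Fano's inequality and Lemma 1 give
$$(1-P_e)\,nR_J-1\le I(m_J;Y^n|m_{J^c})=I(A_J;Y^n|A_{J^c})=I_J(\pi).$$
Take $\epsilon_n=1/n+P_e(R_1+R_2)$ and apply (2). ∎

The convergence of the inner bounds follows at once.

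**Corollary 1.** For every FS-MAC with time-invariant feedback,
$$\lim\underline{\mathcal R}_n=\operatorname{cl}\bigcup_n\underline{\mathcal R}_n=\mathcal C_*.$$

*Proof.* If the codes work from every initial state, the preceding proof applies to each state with the same trees. Hence $R_J\le\min_sI_J(s)/n+o(1)$, and (2) gives $\mathcal C_*\subseteq\liminf\underline{\mathcal R}_n$. By Theorem 1, $\limsup\underline{\mathcal R}_n\subseteq\operatorname{cl}\bigcup_n\underline{\mathcal R}_n\subseteq\mathcal C_*$. ∎

### C. Capacity

**Theorem 3** (*Capacity with feedback*). Suppose that
$$P(y_i,s_i|x_{1i},x_{2i},s_{i-1})=P(s_i|s_{i-1})\,P(y_i|x_{1i},x_{2i},s_{i-1})$$
and that the state process is stationary and ergodic. Then, for any time-invariant feedback, $\lim\mathcal R_n$ exists and equals $\mathcal C$.

*Proof.* By Theorem 2, it remains to show that $\limsup\mathcal R_n\subseteq\mathcal C$. We apply Theorem 1 with $W$ a random delay.

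Delete the states with $\pi(s)=0$. They are never visited, so this changes neither $\mathcal C$ nor $\mathcal R_n$. The state transition matrix $\Gamma$ is now irreducible, possibly periodic, with stationary law $\pi$. For such a matrix, $d^{-1}\sum_{j<d}\Gamma^j(s_0,s)\to\pi(s)$ as $d\to\infty$ [13, Ch. V]. Given $0<\epsilon<1$, we can therefore fix $d$ with
$$\nu_{s_0}(s):=\frac1d\sum_{j=0}^{d-1}\Gamma^j(s_0,s)\ge(1-\epsilon)\pi(s)\quad\text{for all }s_0,s.\tag{4}$$

Let $R\in\mathcal R_n$, with corresponding independent trees $A_1,A_2$. Draw $W$ uniformly from $\{0,\dots,d-1\}$, independently of them. Over $n+d$ channel uses, let each sender follow its tree at times $W+1,\dots,W+n$ and send a fixed letter at all other times. This defines an input distribution of depth $n+d$, whose informations we denote by $I'_J$.

From the initial state $s_0$, the trees start in the state $S_W$, which has law $\nu_{s_0}$ and is independent of them. Lemma 1, (1) and (4) give
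$$\begin{aligned}
I'_J(s_0)&=I(A_J;Y^{n+d},W|A_{J^c})\ \ge\ I(A_J;Y_{W+1}^{W+n}|A_{J^c})\ =\ I_J(\nu_{s_0})\\
&\ge\sum_s\nu_{s_0}(s)I_J(s)-c\ \ge\ (1-\epsilon)I_J(\pi)-c\ \ge\ (1-\epsilon)nR_J-c.
\end{aligned}$$
By (2), the point $(1-\epsilon)\frac{n}{n+d}R$ is within $2c/(n+d)$ of $\underline{\mathcal R}_{n+d}$, which lies in $\mathcal C$. Since $d$ does not depend on $n$ or $R$, it follows that $(1-\epsilon)\limsup\mathcal R_n\subseteq\mathcal C$. Let $\epsilon\to0$. ∎

## V. FS-MAC without Feedback

Without feedback, a tree is simply a word, so $A_l=X_l^n$.

### A. Outer bound

The finite-length outer bound of [6] lets the initial state depend on the inputs. For a law
$$Q(x_1^n)\,Q(x_2^n)\,P(s_0|x_1^n,x_2^n)\,P_{s_0}(y^n|x_1^n,x_2^n),\tag{5}$$
put $D_J=I(X_J^n\to Y^n\|X_{J^c}^n,S_0)$. Given $S_0$ and the inputs up to time $i$, the law of $Y^i$ does not depend on later inputs. Hence
$$D_J=\sum_{i=1}^nH(Y_i|Y^{i-1},X_{J^c}^i,S_0)-H(Y^n|X_1^n,X_2^n,S_0).\tag{6}$$
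Define
$$\overline{\mathcal R}_n=\operatorname{conv}\bigcup_{Q(x_1^n)Q(x_2^n)}\Pi\!\left(\max_{P(s_0|x_1^n,x_2^n)}\frac{D_J+H(S_0)}{n}\right).$$
This region is compact, because its bounds are continuous functions on a compact set of input laws.

**Theorem 4** (*Outer bound*). For every FS-MAC without feedback and every $n\ge1$, $\ \mathcal C\subseteq\overline{\mathcal R}_n$.

*Proof.* Let $R$ be achievable, and apply Theorem 2 at length $N=Kn$. Let block $k$ have inputs $\mathbf X_{1k},\mathbf X_{2k}$, starting state $T_k$ and output $\mathbf Y_k$. Their joint law has the form (5). Put
$$b_{J,k}=H(\mathbf Y_k|\mathbf X_{J^c,k})-H(\mathbf Y_k|\mathbf X_{1k},\mathbf X_{2k},T_k).$$
Given its own inputs and $T_k$, the output $\mathbf Y_k$ is independent of all other inputs and of earlier outputs. Since conditioning reduces entropy, the chain rule gives
$$N(R_J-\epsilon_N)\le H(Y^N|X_{J^c}^N)-H(Y^N|X_1^N,X_2^N)\le\sum_kb_{J,k}.\tag{7}$$
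Also, $H(\mathbf Y_k|\mathbf X_{J^c,k})\le H(T_k)+H(\mathbf Y_k|\mathbf X_{J^c,k},T_k)$, and the last entropy is at most the sum in (6) for block $k$. Hence $\Pi(b_{J,k}/n)\subseteq\overline{\mathcal R}_n$ for each $k$.

It remains to average these regions, as for the memoryless MAC [14, Sec. 15.3]. Dropping the index $k$, independence of the inputs gives
$$0\le b_{12}-b_1=I(\mathbf X_2;\mathbf Y)\le I(\mathbf X_2;\mathbf Y|\mathbf X_1)\le b_2,$$
and likewise with the senders exchanged. For any triple satisfying these linear inequalities, $\Pi(b_J)$ is the convex hull of
$$(0,0),\quad(b_1,0),\quad(0,b_2),\quad(b_1,b_{12}-b_1),\quad(b_{12}-b_2,b_2).$$
These points are linear in the triple, so $\Pi(\sum_kb_{J,k}/N)\subseteq\overline{\mathcal R}_n$ by convexity. By (7) and (2), $R$ is within $\epsilon_N$ of $\overline{\mathcal R}_n$. Let $K\to\infty$. ∎

### B. Capacity

The channel is *indecomposable* [4, Sec. 4.6] if, for every $\epsilon>0$ and all large $d$, the laws of $S_d$ from any two initial states are within $\epsilon$ in total variation, for every fixed pair of input words. The next proof adapts Gallager's comparison of initial states, phrased as a coupling.

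**Theorem 5** (*Capacity without feedback*). For every indecomposable FS-MAC without feedback and every initial law $\pi$, the following limits exist and
$$\lim\underline{\mathcal R}_n=\lim\mathcal R_n=\lim\overline{\mathcal R}_n=\mathcal C.$$

*Proof.* It suffices to show that
$$\limsup\overline{\mathcal R}_n\subseteq\mathcal C_*.\tag{8}$$
Indeed, Theorem 4 and Corollary 1 then give $\lim\overline{\mathcal R}_n=\mathcal C=\mathcal C_*=\lim\underline{\mathcal R}_n$. Choosing $P(s_0|x_1^n,x_2^n)=\pi(s_0)$ and using (1) shows that $\mathcal R_n\subseteq\overline{\mathcal R}_n$. With Theorem 2, this gives $\lim\mathcal R_n=\mathcal C$.

To prove (8), fix $\epsilon$, a corresponding $d$, an integer $n\ge d$ and a law (5). Abbreviate $X=X_J^n$ and $V=X_{J^c}^n$.

We first replace $D_J$ by a mutual information. By the chain rule,
$$H(V,Y^n|S_0)=\sum_iH(V_i|V^{i-1},Y^{i-1},S_0)+\sum_iH(Y_i|Y^{i-1},V^i,S_0).$$
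Given $(V^{i-1},X,S_0)$, the outputs $Y^{i-1}$ are independent of $V_i$. So the first sum is at least $H(V|X,S_0)\ge H(V)-c$, and the second is therefore at most $H(Y^n|V)+c$. Since $H(Y^n|X,V,S_0)\ge H(Y^n|X,V)-c$, (6) gives
$$D_J\le I(X;Y^n|V)+2c.$$

Next, fix any state $s$. Run a second copy of the channel from $s$ with the same inputs, and call its output $\hat Y^n$. Given the inputs and $S_0$, couple the two runs so that their states at time $d$ agree with probability at least $1-\epsilon$. When the states agree, let the runs coincide from then on. Fano's inequality, applied to the outputs after time $d$, yields
$$I(X;Y^n|V)\le I(X;\hat Y^n|V)+H(Y^n|\hat Y^n)\le I_J(s)+1+(d+\epsilon n)\log|\mathcal Y|.$$

These bounds hold for every $s$ and every $P(s_0|x_1^n,x_2^n)$, and $H(S_0)\le c$. By (2), each point of the union defining $\overline{\mathcal R}_n$ is within
$$\epsilon\log|\mathcal Y|+\frac{4c+1+d\log|\mathcal Y|}{n}$$
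of $\underline{\mathcal R}_n$, and hence of $\mathcal C_*$. As $\mathcal C_*$ is convex, all of $\overline{\mathcal R}_n$ is within this distance of $\mathcal C_*$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (8). ∎

## VI. Conclusions and Future Directions

The inner bound of [6] is attained by a decoder that ignores all dependence between blocks. The term $\log|\mathcal S|/n$ enters once, through the inequality $U\ge P_s/|\mathcal S|$. The two capacity theorems then follow from a random delay and from a coupling, respectively.

The proof of Theorem 3 uses the form of the state transitions only while the senders wait. Its conclusion therefore also holds for input-dependent states, provided that some constant input pair makes the state an irreducible chain on $\mathcal S$ and $\pi$ is the stationary law of that chain.

The regions remain multi-letter. A natural question is how much the inner bound can be improved at small $n$ by choosing a block score other than $U$.
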